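# The Cost of Overfitting the Sandwich Variance in the Analysis of Longitudinal Data

Claude

*Autonomous unpublished manuscript*

The minimum generalized variance method selects a working covariance by minimizing the determinant of a sandwich variance estimate over a family that may be enlarged at will. This article asks what happens to the regression estimator when the family is far too large. The setting is a varying-coefficient partially linear model with a bounded number of visits, an undersmoothed fit, and symmetric errors having smooth densities and finite moments. The initial fit is perturbed by asymptotically negligible noise.

A variance formula is derived for weights that are arbitrary measurable functions of the residual outer products, under a moment bound on the reported variance. Conditional asymptotic normality is obtained when no subject dominates. No sample splitting, complexity bound, or convergence of the weights is required. Consequently, for one coefficient, or with the trace in place of the determinant, the risk is of order $1/n$ for every family that has one well-conditioned member. In the Gaussian linear model with one coefficient and a convex family of weight matrices containing the optimal one, the risk is asymptotically at most $4/3$ of that under working independence, and $4/3$ is attained.

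In contrast, the determinant can give an inconsistent estimator with three coefficients. Without the perturbation, inconsistency can occur with one coefficient. For mixtures of $m$ well-conditioned correlation functions, sandwich inference is shown to be valid when $\log m=o(n)$, and this order is sharp.

KEY WORDS: Feasible generalized least squares; Minimum generalized variance; Overfitting; Profile weighted least squares; Stein's method.

## 1. INTRODUCTION

A working covariance is used mainly to make regression estimates precise, so it is natural to choose it by minimizing their estimated variance. Fan, Huang, and Li (2007) did this for the model

$$y(t)=\mathbf x(t)^T\boldsymbol\alpha(t)+\mathbf z(t)^T\beta+\varepsilon(t),\qquad \beta\in\mathbb R^q. \tag{1}$$

Their minimum generalized variance (MGV) method minimizes the determinant of the sandwich estimate. To gain efficiency, they suggested enlarging any working correlation $\rho_0$ to a mixture

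$$\rho=\tau_0\rho_0+\cdots+\tau_m\rho_m,\qquad \tau_k\ge0,\quad \textstyle\sum_k\tau_k=1. \tag{2}$$

They also found the method more stable than quasi-likelihood in simulations, and attributed this to its direct control of the standard errors.

Enlarging the family can only lower the reported variance. With irregular visit times, a large family can tune a separate weight matrix to each subject's residuals, and the reported variance is then no longer consistent. Does minimizing it still control the true variance?

Related criteria have been studied by Rubin and van der Laan (2008) and DiCiccio, Romano, and Wolf (2019). The closest work is that of Young and Shah (2024a), who minimize a sandwich loss over flexible classes and obtain asymptotic normality by cross-fitting. Young and Shah (2024b) use the full sample with a parametric family, and address the downward bias of the criterion by a jackknife. Chaudhuri (2026) treats compact parametric families, allowing nonunique minimizers. Stensrud (2026) illustrates the undercoverage caused by reporting the smallest of several standard errors. For quasi-likelihood with a fixed number of correlation parameters, see Fan and Wu (2008). To our knowledge, the existing theory does not cover weights that are overfitted, in an unrestricted way, to the sample on which they are used.

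Two older lines of work bear on the question. First, symmetry of the errors is known to protect estimated weights against bias (Kakwani 1967). Together with a discretized initial estimator, it can replace sample splitting when the estimated score converges (van der Vaart 1998, sec. 25.8). Second, for particular smooth weighting rules, differentiation produces a variance correction involving the initial estimator (Fuller and Rao 1978; Carroll and Cline 1988; Windmeijer 2005).

We obtain such a correction for all measurable rules with bounded reported variance, including those that neither converge nor have a derivative. We assume smooth symmetric errors, boundedly many visits, and undersmoothing, and we add vanishing noise to the initial fit. The correction gives a risk bound for minimum variance selection that does not depend on the size of the family. The bound holds for the trace criterion, and hence for MGV when $q=1$. It fails for the determinant already when $q=2$.

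Section 2 defines the procedures, and Section 3 states their sampling properties. Section 4 gives the extremal examples and counterexamples, and Section 5 discusses limitations. Conditions and proofs are collected in the Appendix.

## 2. SELECTION OF THE WORKING COVARIANCE

There are $n$ subjects, the $i$th having $J_i$ visits, and $N=\sum_iJ_i$. We condition on the visit times and covariates throughout. Stacking the observations gives $y=\mu+Z\beta+\varepsilon$, where $\mu$ has entries $\mathbf x_i(t_{ij})^T\boldsymbol\alpha(t_{ij})$. A subscript $i$ selects the rows of subject $i$, and $\Sigma=\operatorname{cov}(\varepsilon)$ is block diagonal. Norms are Euclidean or operator norms unless marked otherwise.

### 2.1 The Estimator

Let $S$ be the smoothing matrix used to estimate $\mu$, and put $U=(I-S)Z$. The linear model is the case $\mu=0$, $S=0$. For a positive definite block diagonal weight matrix $W$, the profile weighted least squares estimator is $n^{-1/2}L(W)^T(I-S)y$, where

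$$L(W)=\sqrt n\,WU(U^TWU)^{-1}.$$

Under working independence the estimator is $n^{-1/2}P^Ty$ and the fitted values are $Hy$, where

$$P=(I-S)^TL(I),\qquad H=S+n^{-1/2}UP^T.$$

Draw $\xi\sim \mathrm N(0,I_N)$ independently of the data, and let $\eta\to0$ slowly, for example $\eta=1/\log n$. The initial estimator and its residuals are

$$\tilde\beta=n^{-1/2}P^T(y+\eta\xi),\qquad r=y-H(y+\eta\xi). \tag{3}$$

The perturbation has no first-order effect on $\tilde\beta$. It plays the role of Le Cam's discretization; Tian and Taylor (2018) use randomized responses in selective inference. For an $N\times q$ matrix $L$, the final estimator and $n$ times its sandwich variance are

$$\hat\beta=\tilde\beta+n^{-1/2}L^Tr,\qquad \hat\Gamma(L)=\sum_{i=1}^nL_i^Tr_ir_i^TL_i. \tag{4}$$

When $\eta=0$ and $L=L(W)$, these are the estimator (10) of Fan et al. (2007) and their sandwich formula, evaluated at the initial residuals.

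### 2.2 Selection Rules

Let $\mathcal F$ be the $\sigma$-field generated by $r_1r_1^T,\dots,r_nr_n^T$. A *rule* is any $\mathcal F$-measurable choice $\hat L$ of $L$. Weights built from kernel estimates of the variance or correlation function, from quasi-likelihood, or from MGV are all rules. So is any algorithm applied to the outer products, whether or not it converges.

Given a family $\mathcal L$ of matrices, such as $\{L(W):W\in\mathcal W\}$, the *MGV rule* minimizes $\det\hat\Gamma(L)$ over $\mathcal L$. For a fixed nonnegative definite $M$, the *trace rule* minimizes $\operatorname{tr}\{M\hat\Gamma(L)\}$. The two coincide when $q=1$ and $M=1$. The family may depend on $n$ and on $\mathcal F$, and we assume that a measurable minimizer exists. Accuracy is measured by

$$\mathcal R=nE(\hat\beta-\beta)^TM(\hat\beta-\beta).$$

Up to $o(1)$, the risk under working independence is $\mathcal R_0=\operatorname{tr}(MP^T\Sigma P)$.

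We call $L$ *regular* if $\max_i\|L_i\|\le Cn^{-1/2}$ for a constant $C$. Under our conditions, $L(W)$ is regular whenever $W$ has a bounded condition number.

## 3. SAMPLING PROPERTIES

Let $f_i$ be the density of $\varepsilon_i$, and let $\psi_i=-\nabla\log f_i$. Let $\mathcal I$ be block diagonal with blocks $E\psi_i(\varepsilon_i)\psi_i(\varepsilon_i)^T$. Define the $N\times n$ matrices

$$R=\operatorname{diag}(r_1,\dots,r_n),\qquad \Psi=\operatorname{diag}\{\psi_1(r_1),\dots,\psi_n(r_n)\}.$$

The reported variance is $\hat\Gamma=G^TG$, where $G=R^T\hat L$. Set

$$A=G+R^T(P-H^T\Psi G),\qquad V=A^TA. \tag{5}$$

**Theorem 1.** Suppose that conditions 1–5 in the Appendix hold, and let $\hat L$ be any rule.

(a) If $e$ is a unit vector and $E(e^T\hat\Gamma e)^2=O(1)$, then

$$nE\{e^T(\hat\beta-\beta)\}^2=E(e^TVe)+o(1).$$

(b) If $\hat\Gamma=O_P(1)$ and $\max_i\|\hat L_i^Tr_i\|=o_P(1)$, then, uniformly for $e$ in bounded sets,

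$$E\big[\exp\{\mathrm i\sqrt n\,e^T(\hat\beta-\beta)\}\mid\mathcal F\big]-\exp(-e^TVe/2)\xrightarrow{P}0 .$$

The matrix $V$ depends on the rule only through its value at the observed data. The score $\Psi$ takes the place of the derivative of the rule that appears in the classical corrections. Because $A$ is an affine function of $G$, a small reported variance restricts the true variance even when it does not estimate it.

**Theorem 2.** Suppose that conditions 1–5 hold, and let $\mathcal L$ be any family with a regular member $L^\circ$. Then the trace rule satisfies

$$\mathcal R^{1/2}\le\mathcal R_0^{1/2}+\big(1+\|\mathcal I^{1/2}H\Sigma^{1/2}\|\big)\big[E\operatorname{tr}\{M\hat\Gamma(L^\circ)\}\big]^{1/2}+o(1)=O(1).$$

The other members of $\mathcal L$ are unrestricted in number and in conditioning. In particular, for one coefficient, MGV over (2) is root-$n$ consistent for every $m$ and all positive definite $\rho_1,\dots,\rho_m$, provided that $\rho_0$ gives a well-conditioned weight matrix.

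In the Gaussian linear model the constants can be made explicit. Let $\Gamma_*=n(Z^T\Sigma^{-1}Z)^{-1}$, so that $\mathcal R_*=\operatorname{tr}(M\Gamma_*)$ is the efficient risk. Let $\lambda\ge1$ be the largest eigenvalue of $\Gamma_*^{-1}P^T\Sigma P$, which measures the inefficiency of working independence.

**Theorem 3.** Consider the linear model with Gaussian errors under conditions 1–5. Apply the trace rule to a family $\mathcal L$ that contains $L(\Sigma^{-1})$.

(a) For every such family,

$$\mathcal R\le\big\{1+(\sqrt\lambda+\sqrt{\lambda-1})^2\big\}\mathcal R_*+o(1).$$

The constant 2 obtained at $\lambda=1$ cannot be lowered.

(b) If $\mathcal L$ is convex, then

$$\mathcal R\le\big\{1+\tfrac14(\sqrt\lambda+\sqrt{\lambda-1})^2\big\}\mathcal R_*+o(1).$$

This bound is attained for every $\lambda\ge1$.

(c) If $q=1$, then $\mathcal R\le4\mathcal R_0+o(1)$ in general, and $\mathcal R\le\frac43\mathcal R_0+o(1)$ for convex families. The constant $4/3$ is attained.

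When $q=1$, a convex set of weight matrices gives a convex $\mathcal L$. For any $q$, passing to the convex hull of $\mathcal L$ amounts to averaging estimators. Mixtures (2) are convex in the correlation rather than in the weight, so in general they fall under (a).

We next ask when the reported variance can be believed. Let $C_{ik}$ be the correlation matrix that $\rho_k$ assigns to subject $i$. For a standard deviation function $\sigma$, let $L(\tau,\sigma)=L(W)$, where

$$W_i^{-1}=D_i\Big(\sum_{k=0}^m\tau_kC_{ik}\Big)D_i,\qquad D_i=\operatorname{diag}\{\sigma(t_{ij})\}.$$

For nonrandom $L$, the scaled covariance of the profile estimator and its sandwich estimate are

$$\Gamma_S(L)=L^T(I-S)\Sigma(I-S)^TL,\qquad \hat\Gamma_S(L)=\hat\Gamma\{(I-S)^TL\}.$$

We retain the factor $I-S$ because it need not be negligible (cf. Lin and Carroll 2001). In the linear model, $\hat\Gamma_S=\hat\Gamma$.

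**Theorem 4.** Suppose that conditions 1–5 hold and that all $C_{ik}$ have eigenvalues in $[1/C,C]$. Let $\hat\sigma$ be $\mathcal F$-measurable and converge uniformly, in probability, to a nonrandom $\sigma$ that is bounded away from $0$ and $\infty$.

(a) If $\log(m+1)=o(n)$, then for every $\mathcal F$-measurable $\hat\tau$, with $\hat L=L(\hat\tau,\hat\sigma)$,

$$\sqrt n\,\hat\Gamma_S(\hat L)^{-1/2}(\hat\beta-\beta)\xrightarrow{d}\mathrm N(0,I_q).$$

If $\hat\tau$ minimizes $\det\hat\Gamma_S$, then also $\det V=\min_\tau\det\Gamma_S\{L(\tau,\sigma)\}+o_P(1)$.

(b) For each $b\in(0,1)$, there is a Gaussian linear model with $q=1$ and $m\le2^{bn}$ in which the coverage of the MGV interval has upper limit strictly below the nominal level.

The last theorem shows that Theorem 2 needs both the trace and the perturbation.

**Theorem 5.** The following occur with independent standard normal errors under conditions 1–4.

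(a) For $q=3$, there is a linear model and a mixture (2), with $m\le n^2$ and with $\rho_0$ the true correlation, for which the MGV estimator is inconsistent. For $q=2$ and any $a\in(0,1/2)$, there is such a mixture for which $n^a\|\hat\beta-\beta\|$ is bounded away from zero in probability. Both statements hold with or without the perturbation.

(b) For $q=1$ and $\eta=0$, there are finite families of positive definite weight matrices for which the MGV estimator is inconsistent. This happens although every member has a regular $L(W)$ and gives an unbiased estimator with variance at most $6/n$.

## 4. EXAMPLES AND COUNTEREXAMPLES

Every subject in this section has two visits.

### 4.1 Attainment of the Constants

Take the linear model with $Z_i=(1,0)^T$ and $M=1$. Divide the subjects into two equal groups, with error covariances $I/(2\kappa)$ and $I/\{2(1-\kappa)\}$, where $1/2\le\kappa<1$. Then $\mathcal R_*=1$ and $\mathcal R_0=\lambda=1/\{4\kappa(1-\kappa)\}$.

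In the second group, fix $W_i=\Sigma_i^{-1}$. In the first, allow every positive definite $W_i$ with upper left entry $2\kappa$. This family is convex, and MGV chooses the off-diagonal entries so that $\hat L_i^Tr_i=0$ throughout the first group. Let $\bar y_1$ and $\bar y_2$ be the group means at the first visit. Apart from the negligible perturbation,

$$\hat\beta=\kappa\tilde\beta+(1-\kappa)\bar y_2=\frac\kappa2\,\bar y_1+\Big(1-\frac\kappa2\Big)\bar y_2 .$$

Hence

$$\mathcal R\to1+\frac{\kappa}{4(1-\kappa)}=1+\tfrac14(\sqrt\lambda+\sqrt{\lambda-1})^2=(4\kappa-3\kappa^2)\lambda. \tag{6}$$

The ratio to $\lambda$ is largest at $\kappa=2/3$, where it equals $4/3$. There the initial risk is $9/8$, the final risk is $3/2$, and the reported variance tends to $1/3$.

For the constant 2, keep $Z_i=(1,0)^T$ and take $\Sigma=I$. Let the family consist of $I$ and all positive definite $W$ with $W_iZ_i=(1,v_i)^T$. Here $v_i=(1/b-2)^{1/2}$ on a fixed fraction $b<1/2$ of the subjects, and $v_i$ is free on the rest.

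The free subjects can be made to contribute nothing to the criterion. Its value then tends to $1-b$, whereas its value at $I$ tends to 1. With probability tending to one, the estimator is therefore $\tilde\beta+n^{-1}\sum(r_{i1}+v_ir_{i2})$, summed over the fixed fraction. Its limiting scaled variance is $1+b(1-b)+(1-2b)$, which approaches 2 as $b\to0$.

### 4.2 A Design for Mixtures

Take the linear model with $\Sigma=I$ and $\hat\sigma=1$, and let $z=(1,-1)^T/\sqrt2$. Divide the subjects into $q$ equal groups $\mathcal G_1,\dots,\mathcal G_q$. For $i\in\mathcal G_l$, let $Z_i$ have $l$th column $z$ and all other columns zero.

Take all visit times distinct. Any numbers $c_i\in[0,1)$ are then the within-subject correlations of some positive definite correlation function: give correlation zero to all other pairs of distinct times. With $w_i=1/(1-c_i)$ and $d_i=z^Tr_i$, the matrix $\hat\Gamma/n$ is diagonal with entries $v_l$, where

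$$v_l=\frac{\sum_{\mathcal G_l}w_i^2d_i^2}{(\sum_{\mathcal G_l}w_i)^2},\qquad \hat\beta_l-\beta_l=\frac{\sum_{\mathcal G_l}w_iz^T\varepsilon_i}{\sum_{\mathcal G_l}w_i}. \tag{7}$$

Concentrating the weight on a subject with a tiny residual makes one $v_l$ much smaller than $1/n$. The determinant will accept a large increase in another $v_l$ in exchange, and this is the source of Theorem 5(a). On the same families, Theorem 3 shows that the trace rule has asymptotically at most twice the efficient risk.

### 4.3 Why the Initial Fit Is Perturbed

The matrix $r_ir_i^T$ does not reveal the sign of $r_i$. Unperturbed residuals, however, satisfy exact linear constraints. For residuals from a sample mean, the equation $\sum_i\pm|r_i|=0$ almost surely has only two solutions, namely the true signs and their negatives. A rule can therefore recover the signs up to a common factor. The proof of Theorem 5(b) constructs a family on which minimizing the sandwich does exactly this.

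## 5. DISCUSSION

Under our conditions, overfitting affects estimation and inference differently. The trace rule retains the root-$n$ rate however large the family is, whereas sandwich intervals can fail once a mixture has exponentially many components. For large families, the results favor a trace criterion and a slightly perturbed initial fit. The counterexamples in Theorem 5 use specially constructed, nearly singular matrices, and do not imply that MGV fails for small families such as ARMA(1,1).

Symmetry cannot simply be omitted. In a location model, the weights $1+\mathbf 1(|r_i|\le1)$ give an inconsistent estimator whenever $E\{\varepsilon\mathbf 1(|\varepsilon|\le1)\}\ne0$. Cross-fitting does not need symmetry, so our results do not subsume those of Young and Shah (2024a). Our conditions also exclude the bandwidth $n^{-1/5}$ and growing numbers of visits.

Two questions remain open. We have not determined the best constant in Theorem 3(a) when $\lambda>1$. Also, $V$ involves the unknown scores $\psi_i$, and we do not provide a consistent estimator of it for arbitrary rules.

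## APPENDIX: CONDITIONS AND PROOFS

The constants $C$ and $c\in(0,1/2]$ do not depend on $n$ or $i$, and $\ell=n^{-1/2-c}$.

1. The dimension $q$ is fixed and $J_i\le C$. The $\varepsilon_i$ are independent, with positive densities satisfying $f_i(-x)=f_i(x)$. The first and second derivatives of $\psi_i$ are continuous and bounded by $C$. For every $k$, $\sup_{n,i}E\|\varepsilon_i\|^k<\infty$.
2. $\|S\|\le C$. Every row and column of $S$ has squared norm at most $C\ell$, and the diagonal blocks satisfy $\|S_{ii}\|\le C\ell$.
3. The entries of $Z$ and $U$ are bounded, and the eigenvalues of $U^TU/n$ are at least $1/C$.
4. $\|(I-S)\mu\|\le Cn^{-c}$.
5. $\eta\to0$ and $1/\eta=n^{o(1)}$.

Conditions 2 and 4 cover the local linear smoother with a bounded, compactly supported kernel and bandwidth $h=n^{-a}$, $1/4<a<1/2$. Indeed, suppose that the covariates and $\boldsymbol\alpha''$ are bounded, each window contains $O(nh)$ visits, and the normalized local design matrices are uniformly nonsingular. Then the entries of $S$ are $O\{(nh)^{-1}\}$ and vanish outside the windows, and the entries of $(I-S)\mu$ are $O(h^2)$.

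Write $X\prec a_n$ if $(E|X|^k)^{1/k}=O(n^\epsilon a_n)$ for all $k$ and $\epsilon>0$, uniformly in any indices. This relation is preserved by products and by maxima over $n$ terms. The letter $Y$ denotes a nonnegative variable with $Y\prec n^{-c}$. It may change from line to line, but it does not depend on the rule or on $e$.

Put $Q=(P,H,H^T,S^T)$ and $\nu=(I-H)Ey$. Conditions 2–4 imply that $\|Q\|\le C$, $\|H_{ii}\|\le C\ell$, and $\|\nu\|\le Cn^{-c}$, and that the rows of $Q$ have squared norm at most $C\ell$. Let $\psi$ stack the $\psi_i(\varepsilon_i)$, and set

$$w=\varepsilon+\eta\xi,\qquad \zeta=\psi-\xi/\eta,\qquad \delta=\varepsilon-r=Hw-\nu.$$

We use the following consequence of Burkholder's inequality (see Pinelis 1994). For martingale differences $X_i$ in a Hilbert space and $k\ge2$,

$$\Big\|\sum_i X_i\Big\|_{L^k}\le C_k\Big(\sum_i\|X_i\|_{L^k}^2\Big)^{1/2}. \tag{A.1}$$

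Because $\psi_i$ is odd and Lipschitz, $\|\psi_i(x)\|\le C\|x\|$. Thus (A.1) gives $\|(Hw)_i\|+\|(H^T\zeta)_i\|\prec\sqrt\ell$, and $\|R\|+\|\Psi\|\prec1$. Note that $\sqrt n\,\ell=n^{-c}$ and $\sqrt\ell\le n^{-c}$.

**Lemma A.1.** Let $\Delta$ be any of $RR^T-\Sigma$, $R\Psi^T-I$, $\Psi R^T-I$, $\Psi\Psi^T-\mathcal I$, and $\operatorname{diag}\{\nabla\psi_i(r_i)\}-\mathcal I$. Then

$$\|Q^T\Delta Q\|+\|Q^T\Delta Hw\|+\|Q^T\Delta H^T\zeta\|\le Y.$$

*Proof.* Let $\Delta^0$ be $\Delta$ with $\varepsilon_i$ in place of $r_i$. Its blocks are independent, and they are centered, by integration by parts. Also $\|\Delta_i-\Delta_i^0\|\prec\sqrt\ell+\|\nu_i\|$. The replacement therefore changes the first norm by $\prec\sqrt\ell+\|\nu\|$ and the other two by $\prec(n\ell^2+\ell\|\nu\|^2)^{1/2}$.

Applying (A.1) in the Frobenius norm gives $\|\sum_iQ_i^T\Delta_i^0Q_i\|\prec\sqrt n\,\ell$. Next, split $\sum_{i,j}Q_i^T\Delta_i^0H_{ij}w_j$ into three parts. The part with $i=j$ has norm at most $\|Q\|(\sum_i\|\Delta_i^0H_{ii}w_i\|^2)^{1/2}\prec\sqrt n\,\ell$. The other two parts are sums of the martingale differences

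$$Q_i^T\Delta_i^0\sum_{j<i}H_{ij}w_j\qquad\text{and}\qquad\Big(\sum_{i<j}Q_i^T\Delta_i^0H_{ij}\Big)w_j .$$

Each difference is $\prec\ell$ by (A.1), so each sum is $\prec\sqrt n\,\ell$. The argument for $H^T\zeta$ is the same, because $1/\eta\prec1$. ∎

### Proof of Theorem 1

Fix a unit vector $e$. Write $p=Pe$, $g=Ge$, $a=Ae$, $\gamma=1+\|g\|$, and $T=\sqrt n\,e^T(\hat\beta-\beta)$. Up to a nonrandom term of order $n^{-c}$,

$$T=\mathbf 1^Tg+p^Tw.$$

We use Stein's method with single sign changes, as in the study of spin systems (Chatterjee 2010; Deb and Mukherjee 2023), together with an integration by parts.

*Step 1: Two exact identities.* Put $\omega=w-r$. The map $(\varepsilon,\xi)\mapsto(r,\omega)$ is an affine bijection, whose inverse is given by

$$\delta=H(r+\omega)-\nu,\qquad \varepsilon=r+\delta,\qquad \eta\xi=\omega-\delta.$$

Thus $(r,\omega)$ has density proportional to $\exp(-\Phi)$, where

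$$\Phi=-\sum_i\log f_i(r_i+\delta_i)+\frac{\|\omega-\delta\|^2}{2\eta^2},\qquad \nabla_\omega\Phi=H^T\zeta+\xi/\eta .$$

In these coordinates, $T=\sum_is_i+p^T\omega+\text{constant}$, where $s=g+R^Tp$.

The $i$th *flip* replaces $r_i$ by $-r_i$ and fixes $\omega$ and the other $r_j$. It fixes every $\mathcal F$-measurable quantity, and hence fixes $T-s_i$. Let $2\theta_i$ be the increase in $\Phi$ under this flip. If $b_i$ changes sign under the flip, then its conditional mean, given the unordered pair of configurations, is $b_i\tanh\theta_i$. Therefore, for $F$ with bounded first and second derivatives,

$$E\Big\{\sum_ib_i(1-\tanh\theta_i)F(T)\,\Big|\,\mathcal F\Big\}=E\Big[\sum_ib_i(1-\tanh\theta_i)\{F(T)-F(T-s_i)\}\,\Big|\,\mathcal F\Big]. \tag{A.2}$$

For an $\mathcal F$-measurable vector $v$, integration by parts in $\omega$ gives

$$E\{v^T(H^T\zeta+\xi/\eta)F(T)\mid\mathcal F\}=v^Tp\,E\{F'(T)\mid\mathcal F\}. \tag{A.3}$$

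For the $b$ and $v$ chosen below, all terms are conditionally integrable, because $\gamma$ is $\mathcal F$-measurable.

*Step 2: The effect of a flip.* The $i$th flip adds $d=-2H_{\cdot i}r_i$ to $\delta$, where $\|d\|^2\prec\ell$ and $\|d_i\|\prec\ell$. By symmetry of $f_i$, the $i$th term of $\Phi$ changes by

$$\log f_i(r_i+\delta_i)-\log f_i(r_i-\delta_i-d_i)=-2\psi_i(r_i)^T\delta_i$$

plus a remainder $\prec\ell+\|\nu_i\|^2$. The other terms together change by $\zeta^Td$ plus a remainder $\prec\ell$. Hence

$$\big|\theta_i+\psi_i(r_i)^T\delta_i+r_i^T(H^T\zeta)_i\big|\prec\ell+\|\nu_i\|^2 .$$

In particular, $|\theta_i|\prec\sqrt\ell+\|\nu_i\|$. Using $|\tanh x-x|\le x^2$, we obtain

$$\max_i|\theta_i|\le Y,\qquad \|\tanh\theta+\Psi^THw+R^TH^T\zeta\|\le Y. \tag{A.4}$$

*Step 3: Representation of $T$.* Define

$$u=p-H^T\Psi g,\qquad k=H\{Rg+(\Sigma+\eta^2I)u\},$$

$$v=k+\eta^2u,\qquad b=g+R^Tu-\Psi^Tk=a-\Psi^Tk .$$

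The vectors $Rg$ and $\Psi g$ are $\mathcal F$-measurable. Hence so are $u$, $k$, $v$, and $\|a\|$, and $b_i$ changes sign under the $i$th flip.

Each of $p,u,k$ equals $Q$ times a vector of norm at most $\gamma X$, where $X\prec1$. By Lemma A.1, for $x,x'\in\{p,u,k\}$,

$$|x^T\Delta x'|\le\gamma^2Y,\qquad |x^T\Delta Hw|+|x^T\Delta H^T\zeta|\le\gamma Y. \tag{A.5}$$

The lemma also gives $\|H^T\Psi\|^2+\|HR\|^2\le C+Y$. Together with (A.5), this shows that $u,k,a,b,s$ all have norm at most $\gamma(C+Y)$.

Write $\doteq$ for equality up to $\gamma Y$, and let $D(x)=\mathbf 1^Tx+x^T\Psi^THw$. By (A.4),

$$\sum_ib_i(1-\tanh\theta_i)+v^T(H^T\zeta+\xi/\eta)\doteq D(b)+(Rb+v)^TH^T\zeta+v^T\xi/\eta. \tag{A.6}$$

We evaluate the right side using (A.5) and a Taylor expansion of $\psi_i$ at $r_i$:

$$\begin{aligned}
D(g)&=\mathbf 1^Tg+(p-u)^Tw,\\
D(R^Tu)&\doteq u^T(r+Hw)\doteq u^T\varepsilon,\\
D(\Psi^Tk)&\doteq\sum_ik_i^T\{\psi_i(r_i)+\nabla\psi_i(r_i)(Hw)_i\}\doteq k^T\psi,\\
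(Rb+v)^TH^T\zeta&\doteq(Rg+\Sigma u+\eta^2u)^TH^T\zeta=k^T\psi-k^T\xi/\eta,\\
v^T\xi/\eta&=k^T\xi/\eta+\eta u^T\xi .
\end{aligned}$$

All terms in $u$ and $k$ cancel. The left side of (A.6) is therefore $\doteq T$.

*Step 4: The variance.* We have $s=a+R^T(p-u)$ and

$$k^T\Psi g=(Rg+\Sigma u+\eta^2u)^T(p-u).$$

Hence, up to $\gamma^2Y$,

$$b^Ts+v^Tp=\|a\|^2+(Rg+\Sigma u)^T(p-u)-k^T\Psi g-k^Tp+v^Tp=\|a\|^2+\eta^2\|u\|^2 .$$

Add (A.2) and (A.3), and expand $F(T)-F(T-s_i)$ to first order. This gives

$$\begin{aligned}
\big|E\{TF(T)-\|a\|^2F'(T)\mid\mathcal F\}\big|\le E\Big\{&\gamma Y|F(T)|+\gamma^2(C\eta^2+Y)\|F'\|_\infty\\
&+\gamma^2(C+Y)\max_i|s_i|\,\|F''\|_\infty\,\Big|\,\mathcal F\Big\}.
\end{aligned}\tag{A.7}$$

For (a), take $F(x)=x$. Because $E\gamma^4=O(1)$, Hölder's inequality gives

$$|ET^2-E\|a\|^2|\le o(1)\{1+(ET^2)^{1/2}\}.$$

Here $ET^2$ is finite and $E\|a\|^2=O(1)$, so (a) follows.

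For (b), take $F(x)=\exp(\mathrm itx)$, and let $\varphi(t)=E\{\exp(\mathrm itT)\mid\mathcal F\}$. The assumptions give $\gamma=O_P(1)$ and $\max_i|s_i|=o_P(1)$. By (A.7),

$$\varphi'(t)=-t\|a\|^2\varphi(t)+o_P(1),$$

uniformly in $e$ and in bounded $t$. Solving with $\varphi(0)=1$ proves (b). ∎

### Proof of Theorem 2

Apply Lemma A.1 first to $HRR^TH^T$ and then to $H^T\Psi\Psi^TH$. This gives

$$\|R^TH^T\Psi\|^2\le\|\Sigma^{1/2}H^T\Psi\|^2+Y\le\|\mathcal I^{1/2}H\Sigma^{1/2}\|^2+Y.$$

Write $\|B\|_M^2=\operatorname{tr}(MB^TB)$. By (5),

$$\|A\|_M\le\|R^TP\|_M+(1+\|R^TH^T\Psi\|)\|G\|_M, \tag{A.8}$$

and $E\|R^TP\|_M^2=\mathcal R_0+o(1)$. The minimizing property gives

$$\|G\|_M^2\le\operatorname{tr}\{M\hat\Gamma(L^\circ)\}\le Cn^{-1}\sum_i\|r_i\|^2 ,$$

and the right side has bounded moments of all orders. Theorem 1(a) therefore applies to each eigenvector of $M$ with a positive eigenvalue. It yields $\mathcal R=E\|A\|_M^2+o(1)$. Minkowski's inequality applied to (A.8) completes the proof. ∎

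### Proof of Theorem 3

Reparameterize $\beta$, transforming $M$ accordingly, so that $\Gamma_*=I$. Then $\mathcal R_*=\|I\|_M^2$. Put

$$G_*=R^TL(\Sigma^{-1}),\qquad G_0=R^TP,\qquad K=G_*^TG,\qquad d=\sqrt{\lambda-1}.$$

Here $\Psi=\Sigma^{-1}R$ and $H=n^{-1/2}ZP^T$, so (5) becomes

$$A=G_*+(G-G_*K)+(G_0-G_*)(I-K). \tag{A.9}$$

The matrices $L(\Sigma^{-1})$ and $P$ are regular. By (A.1), with remainders tending to zero in every $L^k$,

$$G_*^TG_*=I+o(1),\qquad G_*^TG_0=I+o(1),\qquad G_0^TG_0=P^T\Sigma P+o(1).$$

Because $\|G\|_M\le\|G_*\|_M$, the remainders below also tend to zero in every $L^k$. The first term of (A.9) is asymptotically orthogonal to the other two. With $x=\|G-G_*K\|_M$, it follows that

$$\mathcal R_*+o(1)\le\|A\|_M^2\le\mathcal R_*+(x+d\|I-K\|_M)^2+o(1). \tag{A.10}$$

Put $t=0$ in case (a) and $t=1/2$ in case (b). Then

$$\|G-tG_*\|_M\le(1-t)\|G_*\|_M .$$

In case (a) this is the minimizing property. In case (b) it is equivalent to the first-order condition $\operatorname{tr}\{MG^T(G_*-G)\}\ge0$. Consequently,

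$$x^2+\|K-tI\|_M^2\le(1-t)^2\mathcal R_*+o(1).$$

The triangle and Cauchy–Schwarz inequalities now give

$$x+d\|I-K\|_M\le(1-t)\big(d+\sqrt{1+d^2}\big)\mathcal R_*^{1/2}+o(1).$$

Substitute this into (A.10), and use $\mathcal R=E\|A\|_M^2+o(1)$, to obtain both bounds. When $q=1$, we have $\mathcal R_0=\lambda\mathcal R_*$. Part (c) then follows from $1+(\sqrt\lambda+\sqrt{\lambda-1})^2\le4\lambda$ and the last equality in (6). Sharpness was shown in Section 4.1. ∎

### Proof of Theorem 4

(a) We first show that, for each $\Delta$ in Lemma A.1 and $L=L(\tau,\hat\sigma)$,

$$\sup_\tau\big(\|L^T\Delta L\|+\|Q^T\Delta L\|\big)=o_P(1). \tag{A.11}$$

For regular $L$ and $L'$, the Cauchy–Schwarz inequality gives

$$\|\Delta(L-L')\|_F^2\le C\Big(n^{-1}\sum_i\|\Delta_i\|^4\Big)^{1/2}\|L-L'\|_F=O_P(1)\|L-L'\|_F. \tag{A.12}$$

We may therefore replace $\hat\sigma$ by $\sigma$.

Next we use Maurey's sampling argument (Pisier 1981). Let $\tau'$ be the empirical distribution of $j$ independent draws from $\tau$. The two mixed correlation matrices of each subject differ by $O(1/j)$ in mean square. Inversion is Lipschitz on well-conditioned matrices, so some realization satisfies $\|L(\tau,\sigma)-L(\tau',\sigma)\|_F\le Cj^{-1/2}$. By (A.12), it suffices to prove (A.11), for each fixed $j$, on a set of at most $(m+1)^j=e^{o(n)}$ nonrandom points.

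Replace $\Delta$ by $\Delta^0$, which changes it by $o_P(1)$ in operator norm. Truncate each block at norm $B$ and recenter it, obtaining $\Delta^B$. Uniformly over regular $L$,

$$\|(\Delta^0-\Delta^B)L\|^2\le Cn^{-1}\sum_i\|\Delta_i^0-\Delta_i^B\|^2 ,$$

and the right side has mean $O(B^{-2})$. It thus remains to treat $\Delta^B$ for fixed $B$.

For fixed $L$ and $\epsilon>0$, Hoeffding's inequality shows that $\Pr(\|L^T\Delta^BL\|>\epsilon)$ is exponentially small in $n$. The variable $\|Q^T\Delta^BL\|_F$ has second moment $O(B^2\ell)$, and it is a convex, $Cn^{-1/2}$-Lipschitz function of the blocks. The convex distance inequality of Talagrand (1995) implies the following: a convex $K$-Lipschitz function of independent vectors, each ranging over a set of diameter $D$, deviates from its median by more than $\epsilon$ with probability at most $4\exp\{-\epsilon^2/(4K^2D^2)\}$. So $\Pr(\|Q^T\Delta^BL\|>\epsilon)$ is also exponentially small. A union bound proves (A.11).

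By (A.11) and Lemma A.1, $\hat\Gamma_S\{L(\tau,\hat\sigma)\}-\Gamma_S\{L(\tau,\sigma)\}=o_P(1)$ uniformly in $\tau$. Moreover, $U^T\hat L=\sqrt n\,I$ implies $H^T\hat L=S^T\hat L+P$. Hence

$$A=R^T(I-S)^T\hat L-R^TH^T\Delta\hat L,\qquad \Delta=\Psi R^T-I .$$

The last term has squared norm at most $C\|H^T\Delta\hat L\|^2+Y\|\Delta\hat L\|^2=o_P(1)$. Thus $V=\hat\Gamma_S(\hat L)+o_P(1)$.

The eigenvalues of $\Gamma_S$ are bounded above. They are bounded below because $L^T(I-S)Z=\sqrt n\,I$, $\|Z\|\le C\sqrt n$, and $\Sigma\ge\mathcal I^{-1}\ge I/C$. Finally, $\max_i\|\hat L_i^Tr_i\|=o_P(1)$, so Theorem 1(b) gives the normal limit. The statement about determinants follows from the uniform convergence.

(b) Use the design of Section 4.2 with $q=1$. Let the components assign correlations $0$ or $1/2$, in every possible way, to the first $\lfloor bn\rfloor$ subjects, and correlation 0 to the rest. One component has $w_i=1+\mathbf 1(|d_i|\le1/2)$ on those subjects. With $p_0=b\Pr\{|\mathrm N(0,1)|\le1/2\}$, (7) gives

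$$\hat\Gamma(\hat L)\le\frac{1+3p_0/4}{(1+p_0)^2}+o_P(1),$$

and the fraction is less than 1. On the other hand, (A.10) gives $V\ge1-o_P(1)$. The undercoverage follows from Theorem 1(b). ∎

### Proof of Theorem 5

(a) Use the design of Section 4.2, taking $a=0$ when $q=3$. Fix $i_0\in\mathcal G_q$, and let $\rho_0$ be independence. Add one component for each way of choosing one subject from each of $\mathcal G_1,\dots,\mathcal G_{q-1}$. It assigns correlation $1-n^{-2}$ to the chosen subjects, $1-n^{a-1}$ to $i_0$, and 0 to all others.

Suppose that $\tau_0\ge n^{a-1}$. Then $0\le w_i-1\le c_i/\tau_0$, and the $c_i$ sum to at most 1 in each group. The weights in each group therefore sum to at most $2n$. By (7), with probability tending to one, $\prod_lv_l\ge n^{-q}/C$ simultaneously for all such $\tau$.

Now consider the component that chooses the smallest $|d_i|$ in each of the first $q-1$ groups. Within a group, the $d_i$ are independent standard normal variables shifted by a common $O_P(n^{-1/2})$ term. The largest gap that a normal sample leaves in $[-1,1]$ is $O_P(n^{-1}\log n)$, so the smallest $|d_i|$ is also $O_P(n^{-1}\log n)$. At this component,

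$$\prod_lv_l=O_P\{(n^{-2}\log^2n)^{q-1}n^{-2a}\}=o_P(n^{-q}),$$

because $q-2+2a>0$.

Hence $\hat\tau_0<n^{a-1}$ with probability tending to one, and then $n^{1-a}/2\le w_{i_0}\le n^{1-a}$. All other weights in $\mathcal G_q$ equal 1. By (7),

$$|\hat\beta_q-\beta_q|\ge\tfrac14n^{-a}|z^T\varepsilon_{i_0}|-O_P(n^{-1/2}),$$

which proves both statements.

(b) Take two groups of $n_0=n/2$ subjects, each with two visits and $Z_i=(1,0)^T$. Let the covariate $\mathbf x$ indicate the second visit in the second group. Let its coefficient be constant, and let $S$ be the least squares projection onto it. Then $U=Z$, and conditions 1–4 hold. With $\eta=0$, the vector $s=(r_{i2})_{i\in\mathcal G_2}$ is nondegenerate Gaussian on the hyperplane $\sum_is_i=0$.

Let $v$ range over a finite $\epsilon$-net of the compact set $\{v:\sum_iv_i=0,\ \sum_iv_i^4=1\}$. Put $W_i=I$ in the first group. In the second, let $W_i$ be positive definite with first column

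$$\big(\epsilon,\ \operatorname{sgn}(v_i)(2-v_i^2)^{1/2}\big)^T,\qquad \operatorname{sgn}(0)=1 .$$

Then $U^TWU=n_0(1+\epsilon)$. Each $L(W)$ is regular and gives an unbiased estimator with variance at most $\|L(W)\|^2/n\le3/n_0$.

Fix $n$ and let $\epsilon\to0$. Uniformly in $v$, the criterion $n_0^2\hat\Gamma/n$ converges to a term free of $v$ minus $\sum_iv_i^2s_i^2$. By the Cauchy–Schwarz inequality, this limit is minimized exactly when $v_i^2\propto s_i^2$. Almost surely, the only sign changes of $s$ that keep it in the hyperplane give $\pm s$, and no $s_i$ is zero. Thus, for small enough $\epsilon$, every minimizer has the sign pattern of $s$ or of $-s$.

Choose $\epsilon=\epsilon_n\le1/n$ so that this event has probability at least $1-1/n$. On this event the terms $\operatorname{sgn}(v_i)s_i$ share one sign, and $2-v_i^2\ge1$. Therefore

$$|\hat\beta-\beta|\ge n_0^{-1}\sum_i|s_i|-o_P(1)\xrightarrow{P}\sqrt{2/\pi}.\qquad∎$$
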